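# The Critical Initialization Rank in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari and Zygalakis showed that gradient flow recovers a planted $d\times d$ matrix of rank $r$ from $m$ Gaussian measurements, if the initialization has rank $O(m/(d\log d))$ and lies in a capture neighborhood. They also observed numerically that initializations of high rank fail. We prove that the transition is sharp and occurs at rank $m/d$, throughout the range $rd\ll m\ll d^2$. From almost every initialization of rank between $r$ and $(1-o(1))m/d$, whatever its norm, the flow converges to the planted matrix. From almost every initialization of rank above $(1+o(1))m/d$, the flow interpolates the data without losing any rank, and so misses the planted matrix.

## 1 Introduction

Matrix sensing is one of the simplest problems in which the training algorithm, and not the loss, decides what is learned. We observe $b=\mathcal A(X^\natural)\in\mathbb R^m$, where $\mathcal A$ is linear and $X^\natural\in\mathbb R^{d\times d}$ is positive semi-definite (PSD) of rank $r$. A model $UU^\top$ is then fitted by the gradient flow
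$$\dot U=-\nabla\,\tfrac14\|\mathcal A(UU^\top)-b\|_2^2,\qquad U(0)=U_0. \tag{1}$$
Many models may fit the data. For which $U_0$ does the flow select $X^\natural$?

When $U_0$ is very small, the trajectory passes close to $X^\natural$ [2, 3]. Eftekhari and Zygalakis [1] drew attention to a second parameter, $k=\operatorname{rank}(U_0)$. For Gaussian measurements, their main theorem asserts convergence to $X^\natural$ when $k\ge r$, $m\gtrsim kd\log d$, and $U_0$ has bounded norm and small training error. The failure of high ranks is supported there by experiments only.

Proving such a failure takes more than exhibiting other interpolants. The factors of $X^\natural$ are global minimizers, and one has to show that the flow nevertheless avoids them. A small example shows how this can happen.

**Example 1.1 (A global minimizer that is avoided).** Take $d=2$, $X^\natural=0$ and $U=u\in\mathbb R^2$. With the single sensing matrix $\operatorname{diag}(1,-1)$, the loss is $\frac14(u_1^2-u_2^2)^2$. The flow conserves $u_1u_2$, so it can approach the origin only along the axes. Now add the measurement $2u_1u_2$. The loss becomes $\frac14\|u\|_2^4$, and every trajectory converges to the origin.

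### 1.1 Contributions

We show that Gaussian matrix sensing switches abruptly between these two behaviors. Informally:

> *Below the initialization rank $m/d$, the flow removes all of its excess rank and recovers the planted model. Above $m/d$, it removes none.*

**Theorem 1.2 (Main result, simplified).** *For every $\varepsilon\in(0,1)$ there is $K$ such that the following holds. Fix a PSD matrix $X^\natural$ of rank $r\ge1$, and let $Krd\le m\le d^2/K$. Let the $m$ sensing matrices be symmetric, with independent standard Gaussian entries on and above the diagonal. With probability at least $1-Ce^{-cd}$, for every $k\in[r,d]$ and almost every $U_0\in\mathbb R^{d\times k}$, the flow (1) has a limit $\overline U$, and:*

1. *if $k\le(1-\varepsilon)m/d$, then $\overline U\,\overline U^\top=X^\natural$;*
2. *if $k\ge(1+\varepsilon)m/d$, then $\overline U$ has zero training error and rank $k$, so that $\overline U\,\overline U^\top\ne X^\natural$.*

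Let us compare this with what was known.

- The first statement removes the logarithm, the norm bound and the capture neighborhood from the Gaussian theorem of [1]. Landscape results [4, 5, 6] give global recovery for $m\ge Ckd$. Here the constant is reduced to one.
- The second statement, our main contribution, shows that this constant is optimal. To our knowledge, it was not known that the basin of $X^\natural$ is a null set even when $k$ is a large multiple of $m/d$.
- Neither statement depends on the condition number of $X^\natural$ or on the scale of the initialization.

## 2 Objective and Assumptions

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

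**Definition 2.1 (Admissible).** A centered Gaussian matrix $A\in\mathbb S^n$ is *admissible* if
$$\|H\|_F^2\le\mathbb E\langle A,H\rangle^2\le2\|H\|_F^2\qquad\text{for all }H\in\mathbb S^n.$$
An operator $H\mapsto(\langle A_i,H\rangle)_i$ is *admissible* if the $A_i$ are independent copies of an admissible matrix.

The ensemble of Theorem 1.2, which is that of [1], is admissible. So is the Gaussian orthogonal ensemble. Admissibility is preserved by an orthogonal change of basis.

For $U\in\mathbb R^{d\times k}$, put
$$X=UU^\top,\qquad y=\mathcal A(X-X^\natural),\qquad S=\mathcal A^*(y),\qquad G(U)=\tfrac14\|y\|^2.$$
Then
$$\dot U=-SU,\qquad \dot X=-SX-XS,\qquad \frac{d}{dt}\|y\|^2=-4\operatorname{tr}(SXS)=-4\|\dot U\|_F^2, \tag{2}$$
$$\nabla^2G(U)[V,V]=\langle S,VV^\top\rangle+\tfrac12\|\mathcal A(UV^\top+VU^\top)\|^2. \tag{3}$$
A *second-order stationary point* (SOSP) is a critical point with PSD Hessian. The PSD matrices of rank $k$ form a manifold of dimension
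$$N_k=kd-k(k-1)/2.$$

As in [1], one may start from $U_0\in\mathbb R^{d\times p}$ of rank $k\le p$. Then $U_0=V_0R$ with $V_0\in\mathbb R^{d\times k}$ and $RR^\top=I_k$, and $U(t)=V(t)R$, where $V$ solves (1) from $V_0$. We therefore take $p=k$. Our objective is to determine the size of the basin
$$\mathcal R_k=\{U_0\in\mathbb R^{d\times k}:\ X(t)\to X^\natural\}.$$

## 3 Main Result

**Assumption 3.1.** The matrix $X^\natural\succeq0$ is deterministic and has rank $r\ge1$. The operator $\mathcal A:\mathbb S^d\to\mathbb R^m$ is admissible, and $m>rd$.

**Theorem 3.2 (Critical initialization rank).** *There are absolute constants $C_\star,C,c$ such that the following holds under Assumption 3.1. Set*
$$k_-=\frac md\Big(1-\frac{C_\star}{\log(m/(rd))}\Big),\qquad k_+=\frac md\Big(1+\frac{C_\star}{\sqrt d}+\frac{C_\star m}{d^2}\Big).$$
*With probability at least $1-Ce^{-cd}$, for all integers $k\in[r,d]$, the flow converges from every $U_0\in\mathbb R^{d\times k}$, and:*

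*(i) (Global recovery.) If $k\le k_-$, then $\mathcal R_k$ has full Lebesgue measure.*

*(ii) (Capture.) If $N_k<m$, and in particular if $k\le m/d$, then $\mathcal R_k\supseteq\{G<g\}$ for some $g>0$.*

*(iii) (Avoidance.) If $k\ge k_+$, then $\mathcal R_k$ has Lebesgue measure zero. For almost every $U_0$, the training error tends to zero exponentially fast and the limit has rank $k$.*

**Remark 3.3 (Proof outline).** The main work is in (iii). Near $X^\natural$, the $k-r$ excess columns follow, to leading order, the gradient flow of a homogeneous quartic. We show that they can vanish only like $W_*/\sqrt t$, where $W_*$ solves a nonlinear eigenvalue equation. Such trajectories form a null set if the quartic has a direction of negative curvature at every possible $W_*$. We obtain these directions from the Kac–Rice formula, Bézout's bound and a concentration inequality.

**Remark 3.4 (Width of the transition).** Parts (ii) and (iii) locate precisely the rank at which the basin becomes null. If $m\le cd^{3/2}$, then $k_+\le m/d+1$, and at most one rank is left undecided. If $Cd^{3/2}\le m\le cd^2$, the largest rank whose basin has positive measure is
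$$m/d+\Theta(m^2/d^3).$$
Indeed, (iii) gives the upper bound, and (ii) applies to $k=\lfloor m/d+m^2/(4d^3)\rfloor$. The last correction term in $k_+$ therefore has the right order.

**Remark 3.5 (Limitations).** For $k_-<k\le m/d$ we prove capture, but not global recovery. We do not estimate $g$ or the rate in (iii), and we do not treat discrete gradient descent. Part (iii) shows that the limiting test error is positive, but does not bound its size. It is thus compatible with approximate recovery from a small initialization [2, 3].

**Remark 3.6 (Proof of Theorem 1.2).** If $Krd\le m\le d^2/K$, then $d\ge K^2$. Hence $k_-\ge(1-C_\star/\log K)m/d$ and $k_+\le(1+2C_\star/K)m/d$. It suffices to take $K$ large.

## 4 Related Work

Spurious local minima were ruled out under restricted isometry in [4, 5]. The result closest to part (i) is due to Zhang [6, Theorem 1.2 and Proposition 1.4]. In our notation it reads as follows.

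**Theorem 4.1 (State of the art).** *Let $r\le k\le d$, and let $\mathcal A$ be a linear map on $\mathbb R^{d\times d}$. Suppose that $\mu\|E\|_F^2\le\|\mathcal A(E)\|^2\le\nu\|E\|_F^2$ whenever $\operatorname{rank}E\le k+r$, where $\mu>0$ and $\nu/\mu<1+2\sqrt{k/r}$. Then every SOSP of $G$ satisfies $UU^\top=X^\natural$.*

Part (i) combines Zhang's insight, that excess rank compensates for poor conditioning, with a small-ball estimate. Part (ii) follows easily from generic identifiability [7, 8] and Łojasiewicz's theorem. We include it to show that (iii) is sharp.

On the negative side, McRae and Zhang [9] construct instances of the matrix LASSO in which raising the rank damages the landscape, and observe this numerically for Gaussian measurements. In (iii), by contrast, the flow does reach a global minimizer. Recovery thresholds for wide quadratic networks are studied in [10]. Martin, Biroli and Bach [11] treat ranks proportional to $d$ by non-rigorous mean-field methods, and conjecture a perfect recovery threshold for the unregularized flow. We do not determine the exact threshold in that regime.

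Two ingredients of (iii) have precedents. Montanari and Subag [12] use negative curvature to solve slightly underdetermined random homogeneous systems. Achour, Hryniewicz and Westdickenberg [13] use a blow-up to prove avoidance of degenerate saddles with isolated critical directions; see also [14] for rank-deficient spurious critical points. Here the avoided points are global minimizers, and the critical directions need not be isolated, so we give a direct proof.

## 5 A Consequence for Restarts

The algorithm of [1, Section 5] restarts from a lower rank when the training error decays geometrically. Our results support this rule in continuous time. By Lemma A.2 below, exponential decay forces the limit to keep the rank of $U_0$, so it certifies failure whenever $k>r$. By Theorem 3.2(iii), exponential decay does occur from almost every initialization with $k\ge k_+$. Moreover, when $rd\ll m\ll d^2$, no search over ranks is needed: $k=\lfloor(1-\varepsilon)m/d\rfloor$ succeeds without knowledge of $r$.

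## A Geometry of the Set of Interpolants

We first record standard Gaussian facts [15]. Let $A\in\mathbb S^n$ and $\mathcal B:\mathbb S^n\to\mathbb R^M$ be admissible.

**(G1)** If $f$ is $K$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(f(A)-\mathbb Ef(A)>2K\sqrt x)\le e^{-x}$.

**(G2)** $\mathbb E\|A\|\le C\sqrt n$ and $cn\le\mathbb E\|A\|_F\le Cn$. Since $\|A\|_F^2\le\|A\|\|A\|_*$, Cauchy–Schwarz gives $\mathbb E\|A\|_*\ge cn^{3/2}$.

**(G3)** Condition the orthogonal projection of $A$ onto a subspace to equal $a$. The complementary projection is then Gaussian. Its covariance is a Schur complement and lies between $I$ and $2I$. Its mean is linear in $a$ and has Frobenius norm at most $2\|a\|_F$.

**(G4)** For $j\ge1$, with probability at least $1-Ce^{-jn}$, all $H\in\mathbb S^n$ with $\operatorname{rank}H\le j$ and $\|H\|_F=1$ satisfy
$$\sqrt M-C\sqrt{jn}\le\|\mathcal B(H)\|\le\sqrt{2M}+C\sqrt{jn}.$$
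This is the matrix deviation inequality [15, Section 9.1], since $\sup_H|\langle A,H\rangle|\le\sqrt j\|A\|$.

We also use two facts about the gradient flow of a polynomial. A bounded trajectory converges to a critical point [16]. The initial points whose trajectories converge to a critical point that is not an SOSP form a null set, by the center-stable manifold theorem; see [17].

**Lemma A.1 (Regularity away from the planted model).** *Fix $Y\in\mathbb S^n$ and let $\mathcal B$ be admissible. Almost surely, the map $v\mapsto\mathcal B^*(v)W$ is injective for every $W\in\mathbb R^{n\times q}$ with $WW^\top\ne Y$ and $\mathcal B(WW^\top-Y)=0$.*

*Proof.* Where $WW^\top\neq Y$, the map $(\mathcal B,W)\mapsto\mathcal B(WW^\top-Y)$ has a surjective derivative in $\mathcal B$. By the parametric Sard theorem, for almost every $\mathcal B$, zero is a regular value of the map in $W$ alone on this set. The adjoint of its derivative is $v\mapsto2\mathcal B^*(v)W$. ∎

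**Lemma A.2 (Convergence and rank).** *Almost surely, every trajectory of (1) has a limit $\overline U$. If $v\mapsto\mathcal A^*(v)\overline U$ is injective, then $y(t)$ decays exponentially. If $y(t)$ decays exponentially, then $\operatorname{rank}\overline U=\operatorname{rank}U_0$.*

*Proof.* Fix $U_0$. We claim that, for some $a>0$, the bound $\|\mathcal A^*(v)U\|_F\ge a\|v\|$ holds for all $v$ and all $U$ outside some ball with $G(U)\le G(U_0)$. Otherwise, normalizing a sequence of counterexamples gives nonzero $\Theta$ and $v$ with $\mathcal A(\Theta\Theta^\top)=0$ and $\mathcal A^*(v)\Theta=0$. This contradicts Lemma A.1 with $Y=0$.

Outside that ball, (2) gives $\frac d{dt}\|y\|\le-2a\|\dot U\|_F$. The trajectory therefore has finite length there, so it is bounded and converges.

Injectivity at $\overline U$ gives $\|SU\|_F\ge a'\|y\|$ for large $t$ and some $a'>0$. Exponential decay then follows from (2).

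Finally, $U(t)=\Phi(t)U_0$, where $\dot\Phi=-S\Phi$ and $\Phi(0)=I$. If $\int_0^\infty\|S\|\,dt<\infty$, then $\Phi$ converges and $\Phi^{-1}$ stays bounded. The limit of $\Phi$ is thus invertible. ∎

## B Proof of Theorem 3.2

Convergence is given by Lemma A.2.

**Part (ii).** The map $V\mapsto UV^\top+VU^\top$ has rank at most $N_k<m$, so $v\mapsto\mathcal A^*(v)U$ is never injective. By Lemma A.1, $G(U)=0$ implies $UU^\top=X^\natural$. A polynomial has finitely many critical values [21]. Choose $g>0$ so that $G$ has none in $(0,g)$. A trajectory that starts in $\{G<g\}$ then converges to a zero of $G$.

**Part (i).** Almost every trajectory converges to an SOSP, so the following lemma suffices.

**Lemma B.1 (Landscape below the threshold).** *With probability at least $1-Ce^{-cd}$, for all $k\in[r,d]$ with $k\le k_-$, every SOSP of $G$ satisfies $UU^\top=X^\natural$.*

**Part (iii).** Choose a basis in which $X^\natural$ is supported on the upper left $r\times r$ block. Let $T\subset\mathbb S^d$ consist of the matrices with zero lower right block. Since $\dim T=N_r<m$, the operator $\mathcal A$ is almost surely injective on $T$. Put
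$$n=d-r,\qquad q=k-r\ge1,\qquad M=m-N_r\ge1.$$
Identify $\mathcal A(T)^\perp$ with $\mathbb R^M$, using an orthonormal basis that depends only on $\mathcal A|_T$. Let $\Pi$ be the orthogonal projection onto this space. Define
$$\mathcal B(Z)=\Pi\,\mathcal A(0\oplus Z)\quad(Z\in\mathbb S^n),\qquad h(W)=\tfrac14\|\mathcal B(WW^\top)\|^2\quad(W\in\mathbb R^{n\times q}). \tag{4}$$

This operator is admissible. Indeed, by (G3), the lower right block of $A_i$ is a fixed linear function of $P_TA_i$ plus an independent admissible matrix $\widetilde A_i$. The first terms contribute to $\mathcal A(0\oplus Z)$ a vector in $\mathcal A(T)$, which $\Pi$ removes. Given $\mathcal A|_T$, the sensing matrices of $\mathcal B$ are thus orthonormal combinations of the $\widetilde A_i$.

The next lemma is deterministic. The one after it verifies its second hypothesis.

**Lemma B.2 (Avoiding the planted model).** *Suppose that $\mathcal A$ is injective on $T$, and that for every $W\neq0$:*

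*(a) if $h(W)=0$, then $v\mapsto\mathcal B^*(v)W$ is injective;*

*(b) if $\nabla h(W)=W/2$, then $\nabla^2h(W)$ has a negative eigenvalue.*

*Then $\mathcal R_k$ is a null set.*

**Lemma B.3 (Negative curvature).** *There are absolute constants $c_0,C_0$ such that the following holds. Let $\mathcal B:\mathbb S^n\to\mathbb R^M$ be any admissible operator, and suppose that*
$$1\le M\le c_0n^2,\qquad q\le n,\qquad qn\ge(1+\epsilon)M,\qquad \epsilon:=C_0\big(n^{-1/2}+M/n^2\big).$$
*Fix either $\kappa=0$ and $Y\in\mathbb S^n$, or $\kappa=1$ and $Y=0$. Let $f(W)=\frac14\|\mathcal B(WW^\top-Y)\|^2$ on $\mathbb R^{n\times q}$. With probability at least $1-Ce^{-n}$, the Hessian of $f$ has a negative eigenvalue at every $W$ with $f(W)>0$ and $\nabla f(W)=\kappa W/2$.*

Let $\gamma=m/d^2$ and $\epsilon_\star=C_\star(d^{-1/2}+\gamma)$. The inequalities $k_+\le k\le d$ give $kd\ge(1+\epsilon_\star)m$ and $\gamma\le C_\star^{-1/2}$. For large $C_\star$, Lemma B.3 therefore applies to $G$, with $\kappa=0$.

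It also applies to $h$, with $\kappa=1$. Indeed, $r<\gamma d$ gives $n\ge(1-\gamma)d\ge d/2$ and $rd\le N_r+\gamma m$. Hence $M/n^2\le4\gamma$ and
$$qn\ge(1-\gamma)(kd-rd)\ge(1-\gamma)(1+\epsilon_\star-\gamma)M\ge(1+\epsilon_\star/2)M,$$
which suffices if $C_\star\ge8C_0$. We take a union bound over $k$.

Lemma A.1 gives (a), so $\mathcal R_k$ is null by Lemma B.2. For almost every $U_0$, the limit is then an SOSP with $\overline U\,\overline U^\top\ne X^\natural$. Lemma B.3 for $G$ shows that $G(\overline U)=0$. Lemmas A.1 and A.2 now give exponential decay and $\operatorname{rank}\overline U=k$. ∎

## C Proof of Lemma B.1

Put $\beta=m/(rd)$ and $\delta=C_\star/\log\beta$. We may assume $\delta<1$, so that $\beta>e^{C_\star}$ is large. We fix $k$ and take a union bound at the end.

**Case 1: $k\le r(1+\sqrt\beta)$.** Here $kd/m\le2/\sqrt\beta$. By (G4), all symmetric $H$ of rank at most $4k$ satisfy
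$$0.9\,m\|H\|_F^2\le\|\mathcal A(H)\|^2\le2.1\,m\|H\|_F^2.$$
Extend $\mathcal A$ to $\mathbb R^{d\times d}$ by $E\mapsto(\mathcal A(\operatorname{sym}E),\sqrt m\operatorname{skew}E)$. This leaves $G$ unchanged, and the same bounds hold for all $E$ of rank at most $2k$. Since $2.1/0.9<3$, Theorem 4.1 applies.

**Case 2: $k>r(1+\sqrt\beta)$.** Let $j=\min(k+r,d)$. Both $1/d$ and $1/\beta$ are at most $\beta^{-1/2}\le\delta/8$, so
$$j(d+1)\le(1-\delta+1/\beta)(1+1/d)\,m\le(1-\delta/2)m.$$
By (G4), $\|\mathcal A(H)\|\le C_1\sqrt m\|H\|_F$ for symmetric $H$ of rank at most $2j$, with $C_1$ absolute.

Set $\eta=\beta^{-1/8}$. The symmetric matrices of rank at most $j$ and unit Frobenius norm have an $\eta$-net of size at most $(9/\eta)^{j(d+1)}$. To see this, follow [18]: write $H=O\Lambda O^\top$, and take $\eta/3$-nets for $O$ in spectral norm and for the diagonal $\Lambda$ in Frobenius norm.

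For each net point, the chi-square lower tail gives $\mathbb P(\|\mathcal A(H)\|\le t\sqrt m)\le(2t)^m$. With $t=2C_1\eta$ and $C_\star$ large, the union bound is at most
$$(36C_1\eta^{\delta/2})^m=(36C_1e^{-C_\star/16})^m\le e^{-m}.$$
Outside this event, approximation by the net gives $\|\mathcal A(H)\|\ge C_1\eta\sqrt m\|H\|_F$ for all symmetric $H$ of rank at most $j$.

Let $U$ be an SOSP and $E=UU^\top-X^\natural$. Let $P$ project onto $\operatorname{range}(U)^\perp$, and put $a=\|PX^\natural P\|_F$. Let $\lambda$ be the least eigenvalue of $U^\top U$, with unit eigenvector $w$. Since $SU=0$, we have $S=PSP$. Testing (3) with $V=xw^\top$, where $x=Px$, gives $S\succeq-C_1^2m\lambda P$. Therefore
$$C_1^2\eta^2m\|E\|_F^2\le\langle S,E\rangle=-\langle S,PX^\natural P\rangle\le C_1^2m\sqrt r\,\lambda a.$$
On the other hand, by the Eckart–Young theorem,
$$\|E\|_F^2\ge a^2+\|UU^\top-(I-P)X^\natural(I-P)\|_F^2\ge a^2+(k-r)\lambda^2\ge2\sqrt{k-r}\,\lambda a.$$
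Since $\sqrt{(k-r)/r}>\beta^{1/4}=\eta^{-2}$, these give $\|E\|_F^2\le\frac12\|E\|_F^2$. Thus $E=0$. ∎

## D Proof of Lemma B.2

In this appendix, constants may depend on $\mathcal A$, $X^\natural$ and $k$.

**Step 1: coordinates.** For $X\in\mathbb S^d$ near $X^\natural$, define
$$\eta=P_TS,\qquad Z=X_{22}-X_{21}X_{11}^{-1}X_{12}.$$
The derivative of this map at $X^\natural$ is $E\mapsto(P_T\mathcal A^*\mathcal A(E),E_{22})$. It is invertible, because $\mathcal H=P_T\mathcal A^*\mathcal A|_T$ is positive definite. So $(\eta,Z)$ are analytic coordinates on a small neighborhood $\mathcal N$ of $X^\natural$. In $\mathcal N$ we have $X\succeq0\oplus Z$, and $X$ is PSD of rank $k$ exactly when $Z$ is PSD of rank $q$.

The map $P_T\mathcal A^*$ vanishes on $\mathcal A(T)^\perp$ and is injective on $\mathcal A(T)$. Hence $y-\Pi y=O(\|\eta\|)$. Also $\Pi y=\mathcal B(X_{22})$, and so
$$y=\mathcal B(Z)+O(\|\eta\|+\|Z\|^2). \tag{5}$$

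Let $J=[-X_{21}X_{11}^{-1},\ I]$. Then $JX=[0,\ Z]$, $Z=JXJ^\top$ and $\dot JXJ^\top=0$. By (2),
$$\dot Z=J\dot XJ^\top=-KZ-ZK^\top,\qquad K:=S_{22}-X_{21}X_{11}^{-1}S_{12}.$$
We have $\|K\|\le C\|y\|$, and (5) gives $K=\mathcal B^*\mathcal B(Z)+O(\|\eta\|+\|Z\|^2)$. Next, $SX^\natural+X^\natural S=\mathcal L\eta$, where $\mathcal L\eta:=\eta X^\natural+X^\natural\eta$ is positive definite on $T$.

Writing $Z=WW^\top$, we can therefore lift the flow of $X$ to the system
$$\dot\eta=-\mathcal H\mathcal L\eta+F_1(\eta,WW^\top),\qquad \dot W=-KW=-\nabla h(W)+F_2(\eta,WW^\top)W. \tag{6}$$
Here $F_1=O(\|\eta\|^2+\|Z\|^2)$ and $F_2=O(\|\eta\|+\|Z\|^2)$ are analytic. In the norm $|\eta|^2=\langle\eta,\mathcal H^{-1}\eta\rangle$, the linear equation $\dot\eta=-\mathcal H\mathcal L\eta$ contracts at some rate $2a>0$.

In Steps 2 and 3, fix a solution of (6) that stays in the chart, has $W\ne0$, and tends to zero. Put $\rho=\|W\|_F$ and $\theta=W/\rho$. We have $\dot\rho=o(\rho)$, so for large $t$,
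$$\frac d{dt}\frac{|\eta|}{\rho^4}\le-a\frac{|\eta|}{\rho^4}+C.$$
Consequently,
$$\eta=O(\rho^4),\qquad \dot W=-\nabla h(W)+O(\rho^5),\qquad \|y\|=\rho^2\big(2\sqrt{h(\theta)}+o(1)\big). \tag{7}$$

**Step 2: $\liminf h(\theta)>0$.** We claim that there are $h_0,c>0$ such that, for $X$ near $X^\natural$ with $h(\theta)\le h_0$,
$$\operatorname{tr}\big(\mathcal A^*(v)X\mathcal A^*(v)\big)\ge c\rho^2\|v\|^2\qquad\text{for all }v\in\mathbb R^m. \tag{8}$$
Otherwise, take counterexamples with $X\to X^\natural$, $h_0\to0$ and $c\to0$, along which the unit vectors $v$ and $\theta$ converge. In the limit $\mathcal A^*(v)X^\natural=0$, so $v\in\mathcal A(T)^\perp$. Using $X\succeq0\oplus WW^\top$ and dividing by $\rho^2$, we also get $\mathcal B^*(v)\theta=0$. As $h(\theta)=0$, this contradicts (a).

The solution is not stationary, so $y\ne0$. While (8) applies, (2) gives
$$\|\dot W\|_F\le C\rho\|y\|\le-\frac{C}{\rho}\frac d{dt}\|y\|. \tag{9}$$
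Choose $\delta\in(0,1/2)$ such that $h(\theta)\le h_0$ whenever $\|W-W_1\|_F\le\delta\|W_1\|_F$ and $h(W_1/\|W_1\|_F)\le h_0/2$.

Suppose that $\liminf h(\theta)=0$, and choose a late time $t_1$ at which $h(\theta)$ is very small. As long as $\|W(t)-W(t_1)\|_F\le\delta\rho(t_1)$, (9) and (7) give
$$\|W(t)-W(t_1)\|_F\le\frac{2C\|y(t_1)\|}{\rho(t_1)}\le\frac\delta2\rho(t_1).$$
So $W$ never leaves this ball, which contradicts $W\to0$.

**Step 3: $\sqrt t\,W(t)$ converges.** By (7) and the homogeneity of $h$,
$$\frac d{dt}\rho^{-2}=8h(\theta)+O(\rho^2).$$
Step 2 then shows that $t\rho^2$ is eventually bounded above and away from zero. In the time $\tau=\log t$, the matrix $\widetilde W=\sqrt t\,W$ satisfies
$$\widetilde W'=-\nabla\phi(\widetilde W)+O(e^{-\tau}),\qquad \phi(W):=h(W)-\tfrac14\|W\|_F^2.$$

We use the standard perturbation of Łojasiewicz's argument; compare [19]. For large $B$, the function $\mathcal E=\phi(\widetilde W)+Be^{-2\tau}$ satisfies
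$$\mathcal E'\le-\tfrac12\big(\|\nabla\phi\|_F^2+e^{-2\tau}\big).$$
It therefore decreases strictly to a finite limit $\phi_\infty$. Łojasiewicz's gradient inequality on a compact set gives $\vartheta\in[1/2,1)$ with $|\phi-\phi_\infty|^\vartheta\le C\|\nabla\phi\|_F$ for large $\tau$. Hence $(\mathcal E-\phi_\infty)^\vartheta\le C(\|\nabla\phi\|_F+e^{-\tau})$, and
$$-\big((\mathcal E-\phi_\infty)^{1-\vartheta}\big)'\ge c\big(\|\nabla\phi\|_F+e^{-\tau}\big)\ge c\|\widetilde W'\|_F.$$
Thus $\widetilde W$ has finite length. We conclude that
$$\sqrt t\,W(t)\to W_*\ne0,\qquad \nabla h(W_*)=W_*/2,\qquad \eta(t)=O(t^{-2}). \tag{10}$$

**Step 4: these solutions form a null set.** Fix such a $W_*$, and let $H=\nabla^2h(W_*)$. Let $P_-$ project onto the negative eigenspace of $H$, which is nontrivial by (b). Let $-\mu$ be the largest negative eigenvalue.

For small $\delta>0$ and large $t_0$, let $\Omega$ be the set of states at time $t_0$ whose solutions satisfy
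$$\|\sqrt t\,W(t)-W_*\|_F\le\delta,\qquad|\eta(t)|\le t^{-3/2}\qquad\text{for all }t\ge t_0.$$
At each time this region is convex, and on it
$$DF_1=O(t^{-1}),\qquad F_2=O(t^{-3/2}),\qquad\partial_ZF_2=O(t^{-1}),\qquad\partial_\eta F_2=O(1).$$
By the mean value theorem, the difference $(\zeta,\Delta)$ of two such solutions obeys
$$\dot\zeta=-\mathcal H\mathcal L\zeta+O\big(t^{-1}|\zeta|+t^{-3/2}\|\Delta\|_F\big),$$
$$\dot\Delta=-t^{-1}H\Delta+O\big((\delta t^{-1}+t^{-3/2})\|\Delta\|_F+t^{-1/2}|\zeta|\big).$$

Put $u=\|P_-\Delta\|_F$, $v=\|\Delta-P_-\Delta\|_F$ and $w=t|\zeta|$. Take $\delta$ small and $t_0$ large, depending on $W_*$. Wherever the respective quantity is positive,
$$t\dot u\ge\mu u-\frac\mu{10}(u+v+w),\qquad t\dot v\le\frac\mu{10}(u+v+w),\qquad\dot w\le-aw+\frac a4(u+v).$$
On the cone $u\ge\max(v,w)$ with $u>0$, we have $t\dot u\ge0.7\mu u$. On its face $v=u$ we have $t\dot v\le0.3\mu u$, and on its face $w=u$ we have $\dot w<0$. So the open cone is forward invariant, and $u$ increases in it. Since $\Delta\to0$, the difference cannot start in the open cone. Any two points of $\Omega$ therefore satisfy
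$$\|P_-\Delta\|_F\le\max\big(\|\Delta-P_-\Delta\|_F,\ t_0|\zeta|\big).$$
Thus $\Omega$ lies in a Lipschitz graph of positive codimension, and is null.

Countably many of the open balls with center $W_*$ and radius $\delta(W_*)$ cover all possible limits in (10). Taking integer $t_0$ and pulling back by the flow of (6), we find that the initial states of all solutions considered in Steps 2 and 3 form a null set.

**Step 5: return to $U$.** Let $\Xi$ be the set of rank-$k$ PSD matrices whose trajectories stay in $\mathcal N$ and converge to $X^\natural$. On matrices $W$ of rank $q$, the map $(\eta,W)\mapsto X$ is a submersion onto the rank-$k$ PSD matrices in $\mathcal N$. The preimage of $\Xi$ is null by Step 4. By Fubini's theorem, $\Xi$ is null in that manifold.

The preimage of $\Xi$ under the submersion $U\mapsto UU^\top$ is then null too. Rank is preserved at finite times, so every $U_0\in\mathcal R_k$ of rank $k$ enters this preimage at some integer time. The flow maps are diffeomorphisms onto their images, and the rank-deficient $U_0$ form a null set. Hence $\mathcal R_k$ is null. ∎

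## E Proof of Lemma B.3

We use two lemmas, proved in the last two appendices. The first passes from one point to all solutions of a random polynomial system.

**Lemma E.1 (All solutions at once).** *Let $\omega$ be a standard Gaussian vector. For $p\in\mathbb R^\ell$, let $F(p,\omega)=J(p)\omega+a(p)\in\mathbb R^\ell$, where the entries of $J$ and $a$ are polynomials of degree at most four. Let $\mathcal P$ be a Borel set on which $J(p)$ is onto, and let $\mathcal E$ be a Borel set of pairs $(p,\omega)$. Then*
$$\mathbb P\big(\exists p\in\mathcal P:\ F(p,\omega)=0,\ (p,\omega)\in\mathcal E\big)\le12^\ell\sup_{p\in\mathcal P}\mathbb P\big((p,\omega)\in\mathcal E\mid F(p,\omega)=0\big)^{1/2}.$$

**Lemma E.2 (A form on a random subspace).** *Let $D\in\mathbb S^N$, $1\le s\le N$ and $x>0$. Let $R\in\mathbb R^{N\times2s}$ have independent standard Gaussian entries. There is an absolute constant $C$ such that $\mathbb P(R^\top DR\succeq0)\le4e^{-x}$ whenever*
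$$s^{3/2}N^{-1/2}\|D\|_*>C\big(s|\operatorname{tr}D|+\sqrt{sx}\,\|D\|_F+x\|D\|\big).$$

We choose $C_0$ large and then $c_0$ small. The other constants below do not depend on these choices. We may assume that $n$ is large, and hence that $\epsilon\le1$.

Call a pair $(W,v)$ *good* if some $V$ satisfies
$$\mathcal B(WV^\top+VW^\top)=0,\qquad\langle\mathcal B^*(v),VV^\top\rangle<0. \tag{11}$$
This property depends only on $WW^\top$ and $v$, each up to a positive factor. By the Hessian formula (3), it suffices to show that $(W,y)$ is good for every $W$ in the statement, where $y=\mathcal B(WW^\top-Y)\ne0$.

**Step 1: two easy cases.** Let $\psi(S)$ be the sum of the absolute values of the negative eigenvalues of $S$. This function is $\sqrt n$-Lipschitz. For a fixed unit vector $v$, the matrix $\mathcal B^*(v)$ is admissible, and $\mathbb E\psi(\mathcal B^*v)=\frac12\mathbb E\|\mathcal B^*v\|_*$. By (G1) and (G2), $\psi(\mathcal B^*v)\ge cn^{3/2}$ with probability at least $1-e^{-cn^2}$. By (G4) with $j=n$, we have $\|\mathcal B^*v\|_F\le Cn\|v\|$ for all $v$.

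A net of the unit sphere with small constant radius has $e^{CM}$ points. For small $c_0$, the lower bound on $\psi$ therefore holds for all unit $v$ at once, with probability at least $1-Ce^{-cn^2}$. By Cauchy–Schwarz, every $\mathcal B^*(v)$ with $v\ne0$ then has at least $c_1n$ negative eigenvalues, where $c_1$ is absolute.

If $\operatorname{rank}W<q$, take $V=xw^\top$, where $0\ne w\in\ker W$ and $x$ is a negative eigenvector. If $c_1qn>M$, the matrices $V$ with columns in the negative eigenspace form a space of dimension greater than $M$. A nonzero one then satisfies (11).

It remains to treat $\operatorname{rank}W=q$ when
$$M\le L:=qn\le M/c_1\le c_0n^2/c_1. \tag{12}$$
In particular, $q\le n/2$.

**Step 2: a polynomial system.** After permuting coordinates, we can write
$$WW^\top=Q\Sigma Q^\top,\qquad Q=\begin{bmatrix}I_q\\E\end{bmatrix},\qquad\Sigma\succ0,$$
with $y$ a positive multiple of $v=(\pm1,u)$. This requires at most $2Mn^q\le e^{2L}$ charts. If $\kappa=1$, then $\mathcal B^*(v)$ acts on the range of $Q$ as a positive scalar. In that case $Y=0$, and we rescale $\Sigma$ so that this scalar is $\operatorname{tr}\Sigma$.

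Set $H=Q\Sigma Q^\top-Y\neq0$ and $\Psi=\mathcal B^*(v)-\kappa\operatorname{tr}(\Sigma)I$. In both cases, $p=(E,\Sigma,u)$ solves
$$v_1\mathcal B(H)_i-v_i\mathcal B(H)_1=0\quad(2\le i\le M),\qquad Q^\top\Psi Q=0,\qquad[0,\ I_{n-q}]\,\Psi Q=0. \tag{13}$$
These equations say that $\mathcal B(H)\in\mathbb Rv$ and $\Psi Q=0$. Counting symmetric entries once, there are $\ell=M-1+qn-q(q-1)/2\le2L$ equations, and as many unknowns. They are affine in $\mathcal B$ and have degree at most four in $p$.

Their linear part in $\mathcal B$ is onto. Indeed, the first group involves only $\langle\mathcal B^*(w),H\rangle$ for $w$ in a basis of $v^\perp$, and $H\ne0$. The other equations involve only $\mathcal B^*(v)$, through distinct entries of this form in the basis given by the columns of $Q$ and $[0,\ I_{n-q}]^\top$.

Let $\lambda=\kappa\operatorname{tr}(\Sigma)/\|v\|$, and let $P_Q$ project onto the range of $Q$. On the event (G4) with $j=q$, every solution satisfies $\lambda q\le\|\mathcal B(P_Q)\|\le C\sqrt{Lq}$. We may thus restrict to
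$$\mathcal P=\{p:\ \Sigma\succ0,\ H\ne0,\ \lambda\sqrt q\le C\sqrt L\}.$$
Let $\mathcal E$ be the semialgebraic set on which $(Q\Sigma^{1/2},v)$ is not good. We will prove that, for every $p\in\mathcal P$,
$$\mathbb P\big((p,\mathcal B)\in\mathcal E\mid(13)\big)\le Ce^{-16L}. \tag{14}$$
Lemma E.1 then bounds the failure probability over all charts by $Ce^{2L}12^{2L}e^{-8L}\le Ce^{-L}$, as required.

**Step 3: the conditional law.** Fix $p\in\mathcal P$. Choose the factor $W=O\Lambda$ of $Q\Sigma Q^\top$, where $O$ has orthonormal columns and $\Lambda\succ0$ is diagonal. Complete $O$ to an orthogonal matrix $[O,\ O_\perp]$.

Complete $v/\|v\|$ to an orthonormal basis of $\mathbb R^M$, and let $S_1,\dots,S_M$ be its images under $\mathcal B^*$. These are independent copies of an admissible matrix. The conditioning reads
$$S_1O=\lambda O,\qquad\langle S_i,H\rangle=0\quad(i\ge2),$$
so it preserves independence. By (G3), $S_\perp:=O_\perp^\top S_1O_\perp$ is an admissible matrix plus a deterministic matrix of Frobenius norm at most $2\lambda\sqrt q\le C\sqrt L$.

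Consider $V=O_\perp\Delta\Lambda^{-1}$ with $\Delta\in\mathbb R^{(n-q)\times q}$. Then
$$WV^\top+VW^\top=\iota(\Delta):=O\Delta^\top O_\perp^\top+O_\perp\Delta O^\top.$$
We have $\|\iota(\Delta)\|_F^2=2\|\Delta\|_F^2$ and $\langle S_1,\iota(\Delta)\rangle=0$. Also, $\langle S_1,VV^\top\rangle$ is a positive multiple of $\langle\Delta,S_\perp\Delta\Gamma\rangle$, where $\Gamma=\Lambda^{-2}/\operatorname{tr}\Lambda^{-2}$.

Restrict $\Delta$ to a deterministic hyperplane $\mathcal V$ with $\iota(\mathcal V)\perp H$. Its dimension is $N=L-q^2-1$. By (G3), the functionals $\Delta\mapsto\langle S_i,\iota(\Delta)\rangle$, $i\ge2$, are independent centered Gaussians on $\mathcal V$. They have a common deterministic covariance $\Theta$, with $2I\preceq\Theta\preceq4I$. Their joint kernel is therefore $\Theta^{-1/2}\mathcal K$, where $\mathcal K$ is a uniformly random subspace of dimension $L-q^2-M$, independent of $S_\perp$.

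Let $\Phi$ be the compression of $\Delta\mapsto S_\perp\Delta\Gamma$ to $\mathcal V$, and set $D=\Theta^{-1/2}\Phi\Theta^{-1/2}$. If the pair is not good, then $D$ is nonnegative on $\mathcal K$. We may generate $\mathcal K$ as the span of independent Gaussian vectors. The probability in (14) is thus at most $\mathbb P(R^\top DR\succeq0)$, where $R$ is as in Lemma E.2, is independent of $D$, and
$$s=\lfloor(L-q^2-M)/2\rfloor.$$

**Step 4: conclusion.** The operator $\Delta\mapsto S_\perp\Delta\Gamma$ is the tensor product of $S_\perp$ and $\Gamma$, and $\operatorname{tr}\Gamma=1$. Compression to a hyperplane lowers the nuclear norm by at most twice the spectral norm. Hence
$$\|D\|\le\|S_\perp\|,\qquad\|D\|_F\le\|S_\perp\|_F,\qquad\tfrac14\big(\|S_\perp\|_*-2\|S_\perp\|\big)\le\|D\|_*\le\|S_\perp\|_*.$$
In particular, $\operatorname{tr}D$ is a linear functional of $S_\perp$ of norm at most $\sqrt n$. By (G1), (G2) and (12), with probability at least $1-Ce^{-16L}$,
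$$\|D\|\le C\sqrt L,\qquad\|D\|_F\le Cn,\qquad|\operatorname{tr}D|\le C\sqrt{nL},\qquad\|D\|_*\ge cn^{3/2}.$$
The last bound uses that $c_0$ is small.

Put $\sigma=s/L$, $\alpha=q/n$ and $\nu=n^{-1/2}$. Take $x=16L$ in Lemma E.2, use $N\le L$, and divide its hypothesis by $Ln^{3/2}$. It then suffices that
$$\sigma^{3/2}>C\big(\sigma\sqrt\alpha+\sqrt\sigma\,\nu+\sqrt\alpha\,\nu\big).$$
This holds when $\sigma/(\alpha+\nu)$ exceeds a large constant.

We have $1-M/L\ge\epsilon/2$, and (12) gives $M/n^2\ge c_1\alpha$. Therefore
$$\sigma\ge\frac\epsilon4-\frac\alpha2-\frac1L\ge\frac{C_0}4(\nu+c_1\alpha)-\alpha-\nu.$$
For large $C_0$ this is enough. It also shows that $s\ge1$, so the dimensions in Step 3 are positive. This proves (14). ∎

## F Proof of Lemma E.1

Let $\mathbb E_p$ denote expectation given $F(p,\omega)=0$. Let $\gamma(p)$ be the density of $F(p,\omega)$ at zero, and put $\mathcal D=\det\partial_pF$. We use the Kac–Rice formula [20] in the form
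$$\mathbb E\,\#\{p\in\mathcal P:\ F(p,\omega)=0,\ (p,\omega)\in\mathcal E\}=\int_{\mathcal P}\gamma(p)\,\mathbb E_p\big[|\mathcal D|\,\mathbf 1_{\mathcal E}\big]\,dp. \tag{15}$$

Here it holds for every Borel set $\mathcal E$. Indeed, choose locally a smooth orthonormal frame $B(p)$ of $\ker J(p)$. The map $(p,z)\mapsto\omega=-J(p)^\dagger a(p)+B(p)z$ parametrizes the solutions. Differentiating $F=0$ shows that its absolute Jacobian is $|\mathcal D|/\sqrt{\det JJ^\top}$. The area formula, weighted by the Gaussian density of $\omega$, gives (15).

By Bézout's bound, $\ell$ real polynomials of degree at most four in $\ell$ variables have at most $4^\ell$ nondegenerate common zeros [21, Section 11.5]. Applying (15) to $\{\mathcal D\ne0\}$ gives
$$\int_{\mathcal P}\gamma(p)\,\mathbb E_p|\mathcal D|\,dp\le4^\ell.$$

Under $\mathbb E_p$, the determinant $\mathcal D$ is a polynomial of degree at most $\ell$ in the Gaussian vector $z$. Hypercontractivity [22, Chapter 5] gives $\|\mathcal D\|_{L^4}\le3^{\ell/2}\|\mathcal D\|_{L^2}$. Together with $\|\mathcal D\|_{L^2}\le\|\mathcal D\|_{L^1}^{1/3}\|\mathcal D\|_{L^4}^{2/3}$, this yields $\|\mathcal D\|_{L^2}\le3^\ell\|\mathcal D\|_{L^1}$. By Cauchy–Schwarz,
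$$\mathbb E_p\big[|\mathcal D|\mathbf 1_{\mathcal E}\big]\le3^\ell\,\mathbb E_p|\mathcal D|\cdot(\mathbb E_p\mathbf 1_{\mathcal E})^{1/2}.$$
Substitute this in (15) and apply Markov's inequality. ∎

## G Proof of Lemma E.2

Write $R=[R_1,\ R_2]$, with $s$ columns in each block. If $R^\top DR$ is PSD, it is a Gram matrix. The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ then gives
$$2\|R_2^\top DR_1\|_*\le\operatorname{tr}(R^\top DR). \tag{16}$$

We first bound the mean of the left side. The function $D\mapsto\mathbb E\|R_2^\top DR_1\|_*$ is convex and invariant under orthogonal multiplication on either side. Replace $D$ by its diagonal matrix of singular values, and average over permutations of the diagonal. This gives
$$\mathbb E\|R_2^\top DR_1\|_*\ge\frac{\|D\|_*}N\,\mathbb E\|A\|_*,\qquad A:=R_2^\top R_1.$$
We have $\mathbb E\|A\|_F^2=s^2N$, and Wick's formula gives
$$\mathbb E\operatorname{tr}\big((A^\top A)^2\big)=s^2N\big((s+1)(s+N+1)+sN+2\big)\le Cs^3N^2.$$
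By Hölder's inequality, $\mathbb E\|A\|_F^2\le(\mathbb E\|A\|_*)^{2/3}\big(\mathbb E\operatorname{tr}((A^\top A)^2)\big)^{1/3}$. Hence $\mathbb E\|A\|_*\ge cs^{3/2}N^{1/2}$.

We now apply Gaussian concentration three times, each with failure probability $e^{-x}$:

- to $\|DR_1\|_F$, which gives $\|DR_1\|_F\le\sqrt s\|D\|_F+\sqrt{2x}\|D\|$;
- given $R_1$, to $R_2\mapsto\|R_2^\top DR_1\|_*$, which is $\|DR_1\|_F$-Lipschitz;
- to $R_1\mapsto\mathbb E_{R_2}\|R_2^\top DR_1\|_*$, which is $\sqrt s\|D\|_F$-Lipschitz.

Together these give
$$\|R_2^\top DR_1\|_*\ge cs^{3/2}N^{-1/2}\|D\|_*-C\big(\sqrt{sx}\,\|D\|_F+x\|D\|\big).$$
Finally, Bernstein's inequality gives, with failure probability $e^{-x}$,
$$\operatorname{tr}(R^\top DR)\le2s\operatorname{tr}D+C\big(\sqrt{sx}\,\|D\|_F+x\|D\|\big).$$
Under the hypothesis of the lemma, the last two displays contradict (16). ∎
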